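# A RANDOM WALK PROOF OF THE BOOS–SERFLING LIMIT THEOREM FOR M-ESTIMATES OF LOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Boos and Serfling (1977) proved asymptotic normality and the law of the iterated logarithm for M-estimates of location. Their theorem assumes independent, identically distributed observations, an isolated root of the population equation at which the slope is nonzero, a finite positive asymptotic variance, and a continuous score function $\psi$ whose translates converge to it in total variation.

We give a short proof that uses no theorem on the Kolmogorov–Smirnov statistic, no weak convergence of processes and no differential. Each centered summand is rounded at random to a function with a single jump. Centering forces the direction of the jump to be a fair coin toss, so the rounded sum is a simple random walk. Besides elementary probability, only Doob's inequality and the classical limit theorems for real-valued sums are quoted. The proof needs less of $\psi$: its variation over short intervals must be uniformly small.

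## CONTENTS

1. Introduction
2. Sums of random functions of bounded variation
3. Application to M-estimates of location

## 1. Introduction.

Let $X_1,X_2,\ldots$ be independent observations on a distribution $F$, and let $F_n$ be the sample distribution function. Given a function $\psi$, a location parameter $T(F)$ is defined as a suitably selected root of $\int\psi(x-t)\,dF(x)=0$. Its M-estimate (Huber (1964)) is $T(F_n)$. The conclusions of interest are

$$\sqrt n\,[T(F_n)-T(F)]\xrightarrow{d}N(0,\sigma^2),\qquad n\to\infty, \tag{1.1}$$

$$\limsup_{n\to\infty}\frac{\sqrt n\,[T(F_n)-T(F)]}{\sqrt{2\sigma^2\log\log n}}=1\quad\text{w.p.1}. \tag{1.2}$$

Boos and Serfling (1977), cited below as BS, establish these in their Theorem 4.5; see also Boos and Serfling (1980). Their result is notable for allowing $F$ to have atoms and $\psi$ to be neither monotone nor everywhere differentiable. They integrate by parts to bound a remainder in terms of

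$$D_n=\sup_x|F_n(x)-F(x)|.$$

The probabilistic work is then done by two quoted theorems. One is the limit law of $\sqrt nD_n$ (Kolmogorov (1933), Billingsley (1968)). The other is the law of the iterated logarithm for $D_n$ (Chung (1949), Richter (1974)).

Here we regard $\psi(X_i-t)$ as a random function of the *parameter* $t$ and compare the sum of these functions directly with coin tossing. The comparison rests on one observation: a mean zero distribution on the points $\pm e_1,\ldots,\pm e_d$, where the $e_j$ are the coordinate vectors of $R^d$, is necessarily symmetric. The resulting inequality yields strong consistency and the remainder estimates for both (1.1) and (1.2).

Section 2 proves the inequality. It also recovers the two general theorems of BS on statistical functions. Section 3 states the hypotheses precisely and proves (1.1) and (1.2) as Theorem 3.1, which contains Theorem 4.5 of BS. It concludes with examples and comparisons.

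## 2. Sums of random functions of bounded variation.

**2.0.** *Preliminary remarks.* For a real function $f$ on $I\subset R$, let $V_I(f)$ be its total variation, put $\|f\|_V=V_R(f)$, and put

$$\operatorname{osc}_I f=\sup_{s,t\in I}|f(t)-f(s)|.$$

We use the strong law of large numbers and the following two facts about independent, identically distributed real variables $\xi_i$ with mean $0$ and variance $\sigma^2\in(0,\infty)$:

$$\frac1{\sqrt n}\sum_{i=1}^n\xi_i\xrightarrow{d}N(0,\sigma^2),\qquad 
\limsup_{n\to\infty}\frac{\sum_{i=1}^n\xi_i}{\sqrt{2\sigma^2n\log\log n}}=1\quad\text{w.p.1}. \tag{2.1}$$

The second is due to Hartman and Wintner (1941). Neither can be avoided, since they are the case $\psi(x)=x$ of (1.1) and (1.2).

We also use the inequality $E\max_{k\le n}M_k^2\le4EM_n^2$ for a nonnegative submartingale (Doob (1953)). Let $\zeta_i$ be independent mean zero vectors in a finite-dimensional space, and let $q$ be a seminorm with each $q(\zeta_i)$ bounded. By convexity, $M_k=\exp\{\frac12q(\zeta_1+\cdots+\zeta_k)\}$ is a submartingale. Thus

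$$E\max_{k\le n}e^{q(\zeta_1+\cdots+\zeta_k)}\le4\,Ee^{q(\zeta_1+\cdots+\zeta_n)}. \tag{2.2}$$

**2.1.** *A maximal inequality.*

LEMMA 2.1. *Let $Y_1,Y_2,\ldots$ be independent random functions on an interval $I$, with right-continuous paths. Suppose that $EY_i(t)=0$ for each $t$ and that $V_I(Y_i)\le v$, where $v>0$ is a constant. Put $R_n=\operatorname{osc}_I(Y_1+\cdots+Y_n)$. Then*

$$P\Big\{\max_{m\le n}R_m>uv\sqrt n\Big\}\le32\,e^{-u^2/8},\qquad u>0,\ n\ge1, \tag{2.3}$$

*and*

$$\limsup_{n\to\infty}\frac{R_n}{\sqrt{2n\log\log n}}\le4v\quad w.p.1. \tag{2.4}$$

PROOF. By scaling, take $v=1$. By right-continuity, $R_m$ is the limit of the oscillations over a fixed increasing sequence of finite subsets of $I$. So it suffices to prove (2.3) with $I$ replaced by a finite set $t_0<\cdots<t_d$.

The increments $\Delta_{ij}=Y_i(t_j)-Y_i(t_{j-1})$ have mean zero and satisfy $\sum_j|\Delta_{ij}|\le1$. Given $Y=(Y_1,\ldots,Y_n)$, draw a sign $\varepsilon_i$ and a position $J_i\in\{1,\ldots,d\}$, independently for each $i$, with

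$$P\{\varepsilon_i=\pm1,\ J_i=j\mid Y\}=\max(\pm\Delta_{ij},0)+\frac1{2d}\Big(1-\sum_l|\Delta_{il}|\Big).$$

These $2d$ probabilities add to $1$, and

$$P\{\varepsilon_i=1,\ J_i=j\mid Y\}-P\{\varepsilon_i=-1,\ J_i=j\mid Y\}=\Delta_{ij}. \tag{2.5}$$

We use (2.5) in two ways. First, sum it over positions and over $i$. The step function $Z(t_j)=\sum_{i\le n}\varepsilon_i1\{J_i\le j\}$ is seen to satisfy

$$E\{Z(t_j)\mid Y\}=\sum_{i\le n}[Y_i(t_j)-Y_i(t_0)].$$

Jensen's inequality therefore gives $Ee^{sR_n}\le Ee^{s\operatorname{osc}Z}$ for $s>0$.

Second, take expectations in (2.5). Since $E\Delta_{ij}=0$, the sign $\varepsilon_i$ is fair and independent of $J_i$. The pairs $(\varepsilon_i,J_i)$ are independent, because the law of the $i$th draw depends only on $Y_i$. Hence, given $J_1,\ldots,J_n$, the signs are independent and fair. Arrange them in increasing order of $J_i$, breaking ties by index. Their partial sums $W_0=0,W_1,\ldots,W_n$ form a simple symmetric random walk. Every value of $Z$ is one of the $W_k$, so $\operatorname{osc}Z\le2\max_k|W_k|$.

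Applying (2.2) once to the $Y_i$ and once to the walk, we obtain

$$E\max_{m\le n}e^{sR_m}\le4Ee^{sR_n}\le4E\max_{k\le n}e^{2s|W_k|}\le16Ee^{2s|W_n|}\le32(\cosh2s)^n\le32e^{2s^2n}.$$

Markov's inequality with $s=u/(4\sqrt n)$ gives (2.3).

Now take $n=2^k$ and $u=4\sqrt{\log k}$ in (2.3). The bound is $32k^{-2}$, which is summable. By the Borel–Cantelli lemma, w.p.1, for all large $k$ and all $n$ with $2^{k-1}<n\le2^k$, we have $R_n\le4\sqrt{2n\log k}$. Since $\log k\sim\log\log n$, (2.4) follows. □

**2.2.** *Statistical functions in general.* This subsection is not needed for Section 3. The following corollary contains Theorems 2.1 and 2.2 of BS. In their notation, $\xi_i=T[F;X_i]$, $\mu=\mu(T,F)$ and $Z_n=T_F(F_n)$. The convergence $\rho_n\to0$ is the defining property of their stochastic quasi-differential.

COROLLARY. *Let the $X_i$ be independent observations on $F$, let the $\xi_i$ be as in (2.1), and let $T$ be a functional such that*

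$$U_n:=T(F_n)-T(F)-\mu=\frac{Z_n}{n}\sum_{i=1}^n\xi_i+\mu(Z_n-1)+\rho_nD_n. \tag{2.6}$$

(i) *If $Z_n-1$, $\rho_n$ and $\mu(Z_n-1)\sqrt n$ tend to $0$ in probability, then $\sqrt nU_n\xrightarrow{d}N(0,\sigma^2)$.*

(ii) *If $Z_n-1$, $\rho_n$ and $\mu(Z_n-1)\sqrt{n/\log\log n}$ tend to $0$ w.p.1, then $\limsup\sqrt nU_n/\sqrt{2\sigma^2\log\log n}=1$ w.p.1.*

PROOF. Apply Lemma 2.1 with $I=R$, $Y_i(t)=1\{X_i\le t\}-F(t)$ and $v=2$. The paths vanish at $-\infty$, so $nD_n\le R_n$. Hence $\sqrt nD_n$ is $O_p(1)$, and is $O(\sqrt{\log\log n})$ w.p.1. In each case the last two terms of (2.6) are negligible, and (2.1) applies to the first. □

## 3. Application to M-estimates of location.

**3.0.** *Preliminary remarks.* For a distribution function $G$, write

$$\lambda_G(t)=\int\psi(x-t)\,dG(x),\qquad G^{-1}(p)=\inf\{x:G(x)\ge p\}.$$

Fix $0<p_1<p_2<1$. Following BS, let $T(G)$ be the infimum of the zeros of $\lambda_G$ in $[G^{-1}(p_1),G^{-1}(p_2)]$. If there are none, let $T(G)=G^{-1}(\frac12(p_1+p_2))$. Put $\theta=T(F)$.

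The first hypothesis is Condition A of BS, with its two small constants replaced by a single one.

CONDITION A. For some $0<\epsilon<1-p_2$, we have $F^{-1}(p_1+\epsilon)<\theta<F^{-1}(p_2)$, and $\theta$ is the only zero of $\lambda_F$ in

$$[a,b]=[F^{-1}(p_1)-\epsilon,\ F^{-1}(p_2+\epsilon)+\epsilon].$$

Moreover, $\lambda_F$ changes sign at $\theta$. □

**3.1.** *The restriction on $\psi$.* BS assume that $\psi$ is either continuous and nondecreasing or uniformly continuous, and that

$$\lim_{c\to0}\|\psi(\cdot-c)-\psi\|_V=0. \tag{3.1}$$

We need only the following.

CONDITION V. The quantity $w(\delta)=\sup_xV_{[x-\delta,\,x+\delta]}(\psi)$ tends to $0$ as $\delta\downarrow0$. □

LEMMA 3.1. *If $\psi$ is continuous and satisfies (3.1), then Condition V holds.*

PROOF. Put $g_c(x)=\psi(x)-\psi(x-c)$. Given $\eta>0$, choose $h>0$ such that $\|g_c\|_V\le\eta$ for $0\le c\le h$. Write

$$\psi(x)=\frac1h\int_{x-h}^x\psi(y)\,dy+\frac1h\int_0^hg_c(x)\,dc.$$

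The first term has derivative $g_h/h$, which is bounded because $g_h$ has finite variation. The second term has variation at most $\eta$. Thus $w(\delta)\le2\delta\sup|g_h|/h+\eta$. Let $\delta\to0$ and then $\eta\to0$. □

Assume now Conditions A and V. Since $w(k\delta)\le kw(\delta)$ for positive integers $k$, the function $w$ is finite. It is positive, because $\psi$ is not constant. The bound $|\psi(x-t)-\psi(x-s)|\le w(|t-s|)$ shows that $\psi$, $\lambda_{F_n}$ and $\lambda_F$ are finite and continuous. Define

$$S_n(t)=\sum_{i=1}^n[\psi(X_i-t)-\lambda_F(t)]=n[\lambda_{F_n}(t)-\lambda_F(t)],\qquad R_n(\delta)=\operatorname{osc}_{[\theta-\delta,\,\theta+\delta]}S_n.$$

On $[\theta-\delta,\theta+\delta]$, the function $t\mapsto\psi(X_i-t)$ has variation at most $w(\delta)$, and hence so does its expectation $\lambda_F$. *Thus Lemma 2.1 applies to $R_n(\delta)$ with $v=2w(\delta)$.*

**3.2.** *Strong consistency.*

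LEMMA 3.2. *Under Conditions A and V, w.p.1, $T(F_n)\to\theta$ and $\lambda_{F_n}(T(F_n))=0$ for all large $n$.*

PROOF. By the strong law and (2.4),

$$\sup_{[a,b]}|\lambda_{F_n}-\lambda_F|\le\frac{|S_n(\theta)|+R_n(b-a)}{n}\to0\quad\text{w.p.1}. \tag{3.2}$$

Take $\eta>0$ so small that $F^{-1}(p_1+\epsilon)<\theta-\eta$ and $\theta+\eta<F^{-1}(p_2)$. Then

$$F(a)<p_1<F(\theta-\eta),\qquad F(\theta+\eta)<p_2<F(b).$$

By the strong law at these four points, w.p.1 the same inequalities eventually hold for $F_n$. They imply

$$[\theta-\eta,\theta+\eta]\subset[F_n^{-1}(p_1),F_n^{-1}(p_2)]\subset[a,b].$$

Now $\lambda_F$ has opposite signs at $\theta\pm\eta$ and is bounded away from $0$ on $[a,b]\setminus(\theta-\eta,\theta+\eta)$. By (3.2), $\lambda_{F_n}$ eventually has both properties. Its zeros in $[a,b]$ then form a nonempty compact subset of $(\theta-\eta,\theta+\eta)$, and $T(F_n)$ is the least of them. Let $\eta\to0$ along a sequence. □

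**3.3.** *The two limit laws.*

THEOREM 3.1. *Let $X_1,X_2,\ldots$ be independent observations on $F$, and let Conditions A and V hold. Suppose that $\lambda_F'(\theta)$ exists and is nonzero, and that*

$$\sigma^2=\frac{\int\psi^2(x-\theta)\,dF(x)}{[\lambda_F'(\theta)]^2}$$

*is finite and positive. Then (1.1) and (1.2) hold.*

PROOF. Put $T_n=T(F_n)$ and $r_n=S_n(T_n)-S_n(\theta)$. By Lemma 3.2 and differentiability at $\theta$, we may write $\lambda_F(T_n)=c_n\lambda_F'(\theta)(T_n-\theta)$ with $c_n\to1$ w.p.1. Also w.p.1, for all large $n$,

$$0=n\lambda_{F_n}(T_n)=n\lambda_F(T_n)+S_n(\theta)+r_n.$$

That is,

$$c_n\,n(T_n-\theta)=\sum_{i=1}^n\xi_i-\frac{r_n}{\lambda_F'(\theta)},\qquad\xi_i=-\frac{\psi(X_i-\theta)}{\lambda_F'(\theta)}. \tag{3.3}$$

The $\xi_i$ are independent and identically distributed, with mean $0$ and variance $\sigma^2$.

Fix $\delta>0$. By Lemma 3.2, w.p.1 we have $|r_n|\le R_n(\delta)$ for all large $n$. Hence (2.3) and (2.4) give, for every $\eta>0$,

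$$\limsup_{n\to\infty}P\{|r_n|>\eta\sqrt n\}\le32\exp\Big(-\frac{\eta^2}{32w(\delta)^2}\Big),\qquad
\limsup_{n\to\infty}\frac{|r_n|}{\sqrt{2n\log\log n}}\le8w(\delta)\quad\text{w.p.1}.$$

Let $\delta\to0$ along a sequence. By Condition V, $r_n/\sqrt n\to0$ in probability and $r_n/\sqrt{n\log\log n}\to0$ w.p.1. Both conclusions now follow from (3.3) and (2.1). □

REMARKS. (i) By Lemma 3.1, Theorem 3.1 contains Theorem 4.5 of BS. Beyond continuity and (3.1), their assumption that $\psi$ be monotone or uniformly continuous is not needed. The hypothesis printed there as $\lambda_F'(T(F))=0$ is a misprint for $\lambda_F'(T(F))\ne0$; compare their Theorem 4.3 and formula (4.44).

(ii) Condition A served only to give $\lambda_F(\theta)=0$, the nonconstancy of $\psi$ (which also follows from $\lambda_F'(\theta)\neq0$), and Lemma 3.2. So let $\theta$ be any zero of $\lambda_F$, and retain the other hypotheses. The same proof applies to any statistics $T_n$ such that, w.p.1, $T_n\to\theta$ and $\lambda_{F_n}(T_n)=0$ for all large $n$. This gives Theorem 4.6 of BS, under the assumptions of their Theorem 4.4 on which it is based. □

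**3.4.** *Examples.* A Lipschitz function with constant $L$ has $w(\delta)\le2L\delta$. Hence the linear, Huber, Hampel and sine scores discussed by BS satisfy Condition V at once, without Lemma 3.1.

Condition V is strictly weaker than continuity together with (3.1). The increasing function $\psi(x)=x+\sin x$ is Lipschitz. For $0<c<2\pi$, however, $\psi(\cdot-c)-\psi$ is periodic and nonconstant, so its variation is infinite.

**3.5.** *Comparisons with earlier work.* The simplest earlier proof known to us, at this generality, is that of Boos and Serfling. From it we retain the difference quotient $c_n$ in (3.3), which underlies their quasi-differential, and the sign-change argument for locating a root. Their proof is brief once the behavior of $D_n$ is granted. Lemma 2.1 replaces the integration by parts and both quoted theorems on $D_n$. Through (3.2) it also replaces their separate treatment of monotone and uniformly continuous $\psi$. The bounds on $D_n$ that they need become consequences of the lemma, as subsection 2.2 shows.

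Their argument can be shortened by using the inequality of Dvoretzky, Kiefer and Wolfowitz (1956), whose sharp form has a recent martingale proof by Reeve (2024). That route still requires a proof of the inequality, a maximal version in $n$, and the passage from $\psi$ to $D_n$. We obtain the needed estimate in one lemma, at the price of crude constants. These are harmless here because $w(\delta)\to0$.

Lemma 2.1 has several antecedents, and we claim no novelty for the order of its bound. Replacing a point of a convex hull by a random vertex with the same mean is the device of Maurey's empirical method (Pisier (1981)). Sorting signs to obtain a random walk goes back at least to Gnedenko and Korolyuk (1951), and is familiar from symmetrization proofs for $F_n$. The exponential bound and dyadic blocking are classical. The central limit theorem for monotone random functions appears in van der Vaart and Wellner (1996), Section 2.11, and time-uniform bounds for such functions are given by Clerico, Flynn and Rebeschini (2025). What we add is the use of rounding *after* centering, which produces the fair signs without a second sample, and its application to the score as a function of the parameter.

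For multivariate and regression M-estimates, under other hypotheses, see He and Wang (1995) and He and Shao (1996). We do not treat those settings, nor the extensions in BS to one-step estimators and unknown scale.
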